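\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\obs}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Occupation probabilities under hidden confounding:\\
a cycle criterion for coarsened multistate processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study occupation probabilities of a multistate process when treatment and right-censoring depend on a summary of the individual's unobserved transition intensities, so that the data are not coarsened at random. The hidden process behind the intensities may be non-Markov and may respond to the observed states. Intensities must be bounded, and a very brief episode must have a very small effect on the future. We prove that occupation probabilities are identified if and only if the summary is a function of the products of intensities around closed walks through the current state. We then give closed-form estimators for a finite-state Markov confounder whose levels these products separate. They require communicating non-absorbing states, $\beta$-H\"older intensities with $1/2<\beta\le1$, and observation before treatment and beyond the target time. If only censoring depends on the hidden state, the estimator has a root-$n$ Gaussian limit. If treatment does too, the local minimax rate at non-degenerate laws is $n^{-(1+\beta)/(3+2\beta)}$.
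\end{abstract}

\section{Introduction}

People fall ill and recover, and they lose jobs and find new ones. Multistate models describe such histories, and their basic output is the \emph{occupation probability}, the proportion of a population in a given state at a given time. Its integral over time is the expected length of stay. Under completely random censoring, the estimator of \citet{AJ1978} is consistent for occupation probabilities even if the process is not Markov \citep{DS2001}. Censoring that depends on the recorded past can be corrected by weighting \citep{RR1992,DS2002}. \citet{MLR2026} add a baseline treatment, derive the efficient influence function, and construct augmented estimators for general state spaces.

All of these methods need coarsening at random (CAR), as does recent work on treatment effects along multistate pathways \citep{Deng2026}. \citet[\S5.2]{MLR2026} ask whether CAR is realistic, and their setting gives a particular reason for doubt. A process is often non-Markov because something unrecorded, such as a changing frailty, drives its transitions. The same frailty is likely to affect who is treated and who drops out. For a single survival time the data cannot resolve this \citep{Tsiatis1975}.

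In this paper, we show that for multistate processes the answer depends on the cycles of the transition graph. We let both levels of coarsening depend on the history of a summary of the individual's own unobserved intensities. Assuming bounded intensities and continuity in the observed path, we determine exactly which summaries permit identification: those that are functions of products of intensities around closed walks through the current state. No distribution, dimension or Markov property is specified for the hidden process, and no proxy or instrument is supplied. An acyclic graph admits no such summary except constants. The illness--death model with recovery admits one hidden coordinate, and a saturated model with $k$ non-absorbing states admits $(k-1)^2$.

For estimation we take the hidden process to be a finite-state Markov chain, with intensities that are unknown H\"older functions of time. Under the assumptions of Section~\ref{sec:hm}, which include observation before treatment and beyond the target time, occupation probabilities are given by a product integral of observable matrices. Its sample version converges at rate $n^{-1/2}$ when only censoring is confounded by the hidden state. Hidden confounding of treatment is more costly, since it acts at a single instant, and we find the exact local minimax rate for that case.

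Several ingredients have predecessors. Multiple spells and short durations identify duration models with time-constant frailty \citep{HH1989,Honore1993,AvdB2003,Evdokimov2011}, and \citet{WQC2001} allow the censoring of recurrent events to depend on such a frailty. Our sufficiency proof adapts the fact that the product densities of a Cox process are moments of its random intensity \citep{DVJ2003}. Cycle products also appear in the characterization of Markov bridges \citep{CL2017}. The work closest to our matrix formula is that of \citet{KS2009} and \citet{HS2012}, who identify discrete-time Markov models with hidden states by multiplying observable operators so that unknown factors cancel; see also \citet{HKZ2012}. We borrow this device. Those results assume rank or completeness conditions, as does the proxy approach to dependent censoring of \citet{Ying2022}. Here the rank conditions follow from the cycles, and the general criterion needs none. The criteria of \citet{RRND2022} concern a different graph, describing dependence between processes, and show when hidden processes can be ignored. We are not aware of an earlier necessary and sufficient condition of the present kind, or of the rates obtained here.

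Section~\ref{sec:id} describes the data and states the cycle criterion. Section~\ref{sec:est} defines the estimators and gives their large sample properties. Section~\ref{sec:disc} discusses the assumptions and limitations. Proofs are in the appendices.

\section{Identification under hidden confounding of censoring and treatment}
\label{sec:id}

\subsection{Data description and target}

Let $[K]=\{1,\ldots,K\}$ be the state space and $\cE$ the set of possible transitions, viewed as a directed graph without loops. Write $\cT$ for the set of non-absorbing states, those with an outgoing edge. Individuals enter at time $-\delta\le0$, receive treatment $A\in\{0,1\}$ at time $0$, and are followed at most until $T$. We call $[-\delta,0)$ the \emph{run-in}; in this section it may be empty. A \emph{path} is a right-continuous map $z:[-\delta,T]\to[K]$ with finitely many jumps, all along edges.

A random element $\xi$ of an arbitrary measurable space collects the individual's characteristics and the noise driving all covariate processes, hidden or recorded. The vector $W$ recorded at entry is a function of $\xi$ and includes the initial state. For each arm $a$ there are measurable maps
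\[
 \alpha^a(t,z,\xi)\in(0,\infty)^{\cE},\qquad
 \gamma^a_i(t,z,\xi)\in[0,\infty),\qquad
 \ell^a_i(t,z,\xi)\in\mathbb R^p\qquad(i\in[K]).
\]
They are c\`adl\`ag in $t$, depend on $z$ only through its restriction to $[-\delta,t)$, and do not depend on $a$ for $t<0$. We take $\gamma^a_i=0$ for $t<0$, and $\gamma_i^a=0$, $\ell^a_i=0$ for absorbing $i$.

Given $\xi$, the counterfactual process $Z_a$ moves from $i$ to $k$ with intensity $\alpha^a_{ik}(t,Z_a,\xi)$, and $Z_0=Z_1$ up to time $0$. Its recordable covariates are $L_a(t)=\ell^a_{Z_a(t)}(t,Z_a,\xi)$. Given $(\xi,Z_0,Z_1)$, treatment $a$ has probability $\pi^a_{Z(0)}(Z,\xi)$, where $\pi^a_i(z,\xi)$ depends on $z$ only through the run-in. Given in addition $A=a$, the censoring time $C$ has hazard $\gamma^a_{Z_a(t)}(t,Z_a,\xi)$. A bar denotes the strict past, as in $\bar Z(t)=\{Z(s):s<t\}$, and we drop the subscript $A$ from observed processes. The observed data and the target are
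\[
 \obs=\{W,A,C\wedge T,\bar Z(C\wedge T),\bar L(C\wedge T)\},
 \qquad \psi_{aj}(t)=\pr\{Z_a(t)=j\}\quad(0\le t<T).
\]

\subsection{Identifiability criteria and statistical model}

Fix continuous functions $f_i$ from $(0,\infty)^{\cE}$ to a Euclidean space for $i\in\cT$, and put $f_i=0$ for absorbing $i$. The \emph{hidden summary} is the unobserved process
\[
 S_a(t)=f_{Z_a(t)}\{\alpha^a(t,Z_a,\xi)\}.
\]
It is the part of the individual's current risk to which the coarsening may respond. Put $X_a=(Z_a,L_a,S_a)$. The model $\mathcal M_f$ consists of all laws as above that meet three criteria.

\begin{enumerate}
\item \emph{Positivity assumption.} The maps $\alpha^a$ and $\gamma_i^a$ are bounded, and $\pi_i^a>0$.
\item \emph{Continuity assumption.} If $t_n\to t\ne0$ and $\Leb\{s:z_n(s)\ne z(s)\}\to0$, then $\alpha^a(t_n,z_n,\xi)\to\alpha^a(t,z,\xi)$ in probability. The same holds for $\gamma_i^a$, $\ell_i^a$ and $\pi_i^a$.
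\item \emph{Latent exchangeability assumption.} The probability of treatment $a$ is a measurable function of $\{W,\bar X(0)\}$. The censoring hazard in arm $a$ is, for almost every $t$, a measurable function of $\{t,W,\bar X_a(t)\}$.
\end{enumerate}

Assumption 3 says that CAR would hold if $S$ were recorded. If every $f_i$ is constant, it is ordinary CAR. Assumption 2 says that a very brief episode has a very small effect on the future. It allows dependence on the time spent in each state, with any bounded weighting of the past. It also allows feedback from $Z$ to a hidden process. For example, a hidden chain whose bounded rates depend on $Z(t)$ can be built by thinning a Poisson process contained in $\xi$. Changing $z$ on a set of measure $\epsilon$ then changes the chain with probability $O(\epsilon)$.

\subsection{The cycle criterion}

Let $\cW_i$ be the set of directed closed walks from $i$ to $i$, including the empty walk. The \emph{cycle product} of $w\in\cW_i$ is
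\[
 r_w(\alpha)=\prod_{e\in w}\alpha_e,
\]
with edges counted as often as they are used.

\begin{theorem}\label{thm:cycle}
Occupation probabilities are identified in $\mathcal M_f$ if and only if, for every $i\in\cT$, $f_i(\alpha)$ depends on $\alpha$ only through $\{r_w(\alpha):w\in\cW_i\}$. More precisely, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If the condition holds, the law of $\obs$ determines the law of $\{W,\bar X_a(T)\}$ for each $a$.
\item If it fails at a state $i$, two laws in $\mathcal M_f$ have the same law of $\obs$ and different occupation probabilities. They can be chosen with randomized treatment, no covariates, and any given initial state from which $i$ is accessible.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cycle}. To see the idea, take the illness--death model with recovery, with states $1$, healthy, and $2$, ill. Compare the density of an observed history with that of the same history interrupted by a very short illness at time $s$. In the limit, their ratio is the conditional mean of $\alpha_{12}(s)\alpha_{21}(s)$ given the history. Several interruptions give all joint moments of this hidden process, and so its joint law with the data. Conversely, a change of intensities that preserves cycle products has a likelihood ratio depending only on when each state was occupied. Dependence on the observed past can imitate such a change.

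Suppose that the states in $\cT$ communicate and are joined by $e_{\cT}$ edges. By Lemma~\ref{lem:gauge}, the logarithms of the cycle products span a space of dimension
\begin{equation}\label{eq:rank}
 e_{\cT}-|\cT|+1.
\end{equation}
As an application, let the intensities be unknown functions of time, the recorded past and the current value of a hidden process $U(t)\in\mathbb R^d$. Let Assumptions 1 and 2 hold, and let CAR hold given the history of $(Z,L,U)$. If the cycle products are an injective function of $U(t)$, then Assumption 3 holds with $f_i$ a vector of cycle products, and Theorem~\ref{thm:cycle}(a) applies. For intensities proportional to $\exp\{\vartheta_e^\top U(t)\}$, injectivity means that the sums $\sum_{e\in w}\vartheta_e$ span $\mathbb R^d$. This holds for generic loadings exactly when $d$ is at most \eqref{eq:rank}. Neither the loadings nor the law of $U$ need be known.

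\section{Estimators of occupation probabilities}
\label{sec:est}

\subsection{A hidden Markov confounder}
\label{sec:hm}

We now let the confounder $U_a(t)$ take values in $[m]$, discard it at absorption, and omit $L$. Fix $\delta>0$, $0<t_0<T$ and $1/2<\beta\le1$. Throughout this section we assume the following.

\begin{enumerate}[start=4]
\item \emph{Markov assumption.} The states in $\cT$ communicate. Given $W$, the pair $(Z_a,U_a)$ is Markov, its components never jump together, and $W$ affects only its initial law. From $(i,u)$ it moves to $(k,u)$ at rate $\alpha^a_{ik}(t,u)>0$ for $(i,k)\in\cE$, and to $(i,v)$ at rate $q_i^a(t,u,v)$. Given the full data and $A=a$, the censoring hazard in $(i,u)$ is $\gamma^a_i(t,u)$. During the run-in the arms coincide and there is no censoring. All rates are $\beta$-H\"older on $[-\delta,0]$ and on $[0,T]$, with possibly different values on the two sides of $0$.
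\item \emph{Separation assumption.} For each $a$, each $t$, including both sides of $0$, and all $u\ne v$, some cycle product differs between $\alpha^a(t,u)$ and $\alpha^a(t,v)$. Also $\pr\{Z(0)=i,U(0)=u\}>0$ for all $i\in\cT$ and $u\in[m]$.
\item \emph{Treatment assumption.} Given the full data, the probability of treatment $a$ is bounded away from zero and is either
 \begin{enumerate}[label=(T\arabic*)]
 \item a function $\pi\{a\mid W,\bar Z(0)\}$ of the recorded baseline data, or
 \item an unknown function $\pi_i^a(u)$ of $\{Z(0),U(0)\}=(i,u)$.
 \end{enumerate}
\end{enumerate}

In general the observed process is not Markov under these assumptions, and its censoring is not at random.

\subsection{A product integral of observable matrices}

Fix an arm $a$ and suppress it in the notation. Let $\sigma<\sigma'$ be the first two times after $0$ at which a transition or censoring is observed, with value $\infty$ if there is none. For $i\in\cT$ put $I_i=1\{A=a,Z(0)=i\}$, and choose two bounded $m$-vectors of \emph{features}. The vector $V_i$ is a function of $\{W,\bar Z(0)\}$ with first coordinate $1$, and $Y_i$ is a function of the data recorded on $[t_0,T)$. For $0\le t\le t_0$ define
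\begin{align*}
 R_i&=E[I_iV_iY_i^\top1\{\sigma>t_0\}],\qquad
 x_i(t)=E[I_iV_i1\{\sigma>t\}],\\
 c_i(t)\diff t&=E[I_iV_i1\{\sigma\in\mathrm dt,\ \sigma=C\}],\\
 N_{ik}(t)\diff t&=E[I_iV_iY_k^\top1\{\sigma\in\mathrm dt,\ \sigma<C,\ Z(\sigma)=k,\ \sigma'>t_0\}],
\end{align*}
taking continuous versions of the densities. For absorbing $k$, set $Y_k=R_k=x_k=1$. Lemma~\ref{lem:features} below shows that the features can be chosen to make every $R_i$ invertible, and we make such a choice.

The matrix
\[
 \Lambda_{ik}(t)=N_{ik}(t)R_k^{-1}\qquad\{(i,k)\in\cE\}
\]
plays the role of a transition hazard. For a closed walk $w$, let $\Lambda_w(t)$ be the ordered product of these matrices along $w$. For $v\in\mathbb R^m$, let $\cK_i(t;v)$ be the matrix with columns $\Lambda_w(t)v$, where $w$ ranges over the walks in $\cW_i$ of length at most $2K(m-1)$. Define
\begin{equation}\label{eq:D}
 \cD_i(t;v)=\cK_i(t;v)\,\cK_i\{t;x_i(t)\}^{+},\qquad
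 \Lambda_{ii}(t)=\cD_i\{t;c_i(t)\}\qquad(i\in\cT),
\end{equation}
where $\cK^+=\cK^\top(\cK\cK^\top)^{-1}$. Let $\Lambda(t)$ be the block matrix with these blocks and zeros elsewhere. Finally, define a row vector $y(0)$ whose block for absorbing $i$ is $\pr\{Z(0)=i\}$ and whose block for $i\in\cT$ is
\begin{align}
 y_i(0)&=\mu_iR_i^{-1},&
 \mu_i&=E\left[\frac{I_i1\{\sigma>t_0\}Y_i^\top}{\pi\{a\mid W,\bar Z(0)\}}\right],
 &&\text{under (T1)},\label{eq:y1}\\
 y_i(0)&=e_1^\top\cD_i(0;\bar x_i),&
 \bar x_i&=E[V_i1\{Z(0)=i\}],
 &&\text{under (T2)}.\label{eq:y2}
\end{align}
Here $e_u$ denotes the $u$th unit vector.

\begin{theorem}\label{thm:formula}
Under Assumptions 4--6, the inverses in \eqref{eq:D} exist, and for $0\le t\le t_0$ and $j\in[K]$,
\begin{equation}\label{eq:formula}
 \psi_j(t)=y_j(t)x_j(t),\qquad y(t)=y(0)\prod_{(0,t]}\{I+\Lambda(s)\diff s\}.
\end{equation}
The eigenvalues of $\Lambda_{ii}(t)$ are the hidden censoring hazards $\gamma_i(t,1),\ldots,\gamma_i(t,m)$.
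\end{theorem}

The formula requires neither the rates of the hidden chain nor labels for its levels. It also avoids the very short episodes used in Theorem~\ref{thm:cycle}. Each factor of $\Lambda_w(t)$ comes from individuals who make a single transition in $[0,t_0]$, so a cycle is assembled from different people.

\subsection{Nuisance parameter estimators}

Let $P_n$ be the empirical measure of $n$ independent copies of $\obs$. We estimate $R_i$, $x_i$, $\bar x_i$ and $\pr\{Z(0)=i\}$ by sample means. Collect the entries of all $N_{ik}$ and $c_i$ in a vector $\theta$, so that $\theta(t)\diff t=E[J1\{\sigma\in\mathrm dt\}]$ for a bounded function $J$ of $\obs$. Divide $[0,t_0]$ into equal bins of width $h\asymp n^{-1/2}\log^2n$, and put
\[
 \hat\theta(t)=h^{-1}P_n[J1\{\sigma\text{ lies in the bin containing }t\}].
\]
Under (T1), we use in \eqref{eq:y1} any asymptotically linear estimator $\hat\mu_i$. This is an ordinary point-treatment problem, and the weighted sample mean will do if the propensity score is known. Under (T2), we evaluate \eqref{eq:y2} with $\theta(0)$ estimated by
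\begin{equation}\label{eq:boundary}
 \tilde\theta=b^{-1}P_n[J(4-6\sigma/b)1\{\sigma\le b\}],\qquad b=n^{-1/(3+2\beta)}.
\end{equation}
The estimator $\hat\psi$ is obtained by substitution in \eqref{eq:D} and \eqref{eq:formula}, and is set to zero if a required inverse does not exist.

The features and $m$ can be chosen from the data. Let $V^{(1)}=1,V^{(2)},\ldots$ be the indicators of a countable algebra generating the $\sigma$-field of $\{W,\bar Z(0)\}$. Let $Y^{(1)},Y^{(2)},\ldots$ do the same for the data on $[t_0,T)$. For $i\in\cT$ form the matrix with entries
\begin{equation}\label{eq:select}
 2^{-k-l}P_n[I_iV^{(k)}Y^{(l)}1\{\sigma>t_0\}]\qquad(k,l\le n).
\end{equation}
Let $\hat m$ be the number of its singular values above $n^{-1/4}$. In a fixed enumeration of index sets, take the first $\hat m\times\hat m$ submatrix that includes row $1$ and has all singular values above $n^{-1/4}$. Its rows and columns give $V_i$ and $Y_i$.

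\begin{lemma}\label{lem:features}
Under Assumptions 4--6 there are fixed features with every $R_i$ invertible such that, with probability tending to one, the rule above gives $\hat m=m$ and selects these features.
\end{lemma}

\subsection{Properties of estimators}

\centerline{\emph{Hidden confounding of censoring}}

\begin{theorem}\label{thm:rootn}
Let Assumptions 4--6 hold with (T1), and let each $\hat\mu_i$ be asymptotically linear. There are square-integrable, mean-zero vector functions $\varphi_t$ such that
\[
 \sup_{0\le t\le t_0}\bigl|\hat\psi(t)-\psi(t)-P_n\varphi_t\bigr|=o_p(n^{-1/2}),
\]
and $n^{1/2}(\hat\psi-\psi)$ converges weakly in $\ell^\infty[0,t_0]^K$ to a mean-zero Gaussian process. This holds jointly for the two arms, with fixed or selected features.
\end{theorem}

Treatment contrasts and expected lengths of stay are continuous linear functions of $\psi$, so they have root-$n$ Gaussian limits too. The estimator in Theorem~\ref{thm:rootn} does not use the value of $\beta$.

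\medskip
\centerline{\emph{Hidden confounding of both treatment and censoring}}
\medskip

Let $P$ satisfy Assumptions 4--6 with (T2). Its neighbourhood $\mathcal N_\varrho$ consists of all such laws with the same $m$ that are within $\varrho$ of $P$ in three respects: the rates, in $\beta$-H\"older norm on each side of $0$; the treatment probabilities; and the law of $\{W,U(-\delta)\}$, in total variation. For a state $j$, put $\eta_i(u)=\pr\{Z_a(t_0)=j\mid Z(0)=i,U(0)=u\}$.

\begin{theorem}\label{thm:minimax}
Let $P$ satisfy Assumptions 4--6 with (T2), and put $\rho_n=n^{-(1+\beta)/(3+2\beta)}$.
\begin{enumerate}[label=(\alph*)]
\item We have $\sup_{0\le t\le t_0}|\hat\psi(t)-\psi(t)|=O_p(\rho_n)$. With fixed features, the bound is uniform over $\mathcal N_\varrho$ for some $\varrho>0$.
\item Suppose that under $P$ the rates of the hidden chain are strictly positive, and that the censoring hazards are strictly positive on $[0,T]$. Suppose also that $\pi_i^a(u)\ne\pi_i^a(v)$ and $\eta_i(u)\ne\eta_i(v)$ for some $i\in\cT$ and $u,v\in[m]$. Then for every $\varrho>0$ there is $c>0$ such that
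\[
 \liminf_{n\to\infty}\ \inf_{\check\psi_n}\ \sup_{P'\in\mathcal N_\varrho}
 \pr_{P'}\bigl\{|\check\psi_n-\psi_{aj}(t_0;P')|\ge c\rho_n\bigr\}\ge\tfrac14,
\]
where the infimum is over all estimators.
\end{enumerate}
\end{theorem}

For Lipschitz intensities the rate is $n^{-2/5}$. The contrast with Theorem~\ref{thm:rootn} has a simple source. Correcting for censoring requires the hidden levels to be distinguished throughout $[0,t_0]$, and the errors at different times average out. Correcting for treatment requires them to be distinguished at time $0$ itself.

\section{Discussion}
\label{sec:disc}

\subsection{The role of the transition graph}

\citet[\S5.1]{MLR2026} point out that a model with many transitions has many hazards to specify. By \eqref{eq:rank}, the same transitions determine how much hidden confounding can be removed. Theorem~\ref{thm:cycle}(b) also marks what is out of reach in $\mathcal M_f$. A frailty acting only on death leaves all cycle products unchanged, and so does one that multiplies the onset rate and divides the recovery rate by the same factor. Dependence of censoring on such a frailty calls for further assumptions or a sensitivity analysis.

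\subsection{Discussion of the continuity assumption}

The model $\mathcal M_f$ and the unrestricted CAR model are not nested. Assumption 2 excludes a direct effect of the number of earlier episodes, and of a clock that restarts at each one, although selection on $\xi$ can produce both patterns in the observed hazards. Some such restriction is needed, as the ambiguity between true and apparent contagion suggests \citep{Feller1943}. Indeed, if Assumption 2 is deleted, the construction for Theorem~\ref{thm:cycle}(b) gives non-identification whenever some $f_i$ is non-constant.

\subsection{Efficiency and implementation}

Theorem~\ref{thm:cycle} concerns identification only, and we claim no rate of estimation in that generality. The estimators of Section~\ref{sec:est} attain the stated rates, but we do not claim that they are efficient or doubly robust. They make little use of individuals with several transitions in $[0,t_0]$, and they can be unstable if the cycle products of two hidden levels are close. We have not studied their finite-sample behaviour.

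\appendix

\section{The cycle criterion}
\label{app:cycle}

\begin{lemma}\label{lem:gauge}
Let $\cC$ be the communicating class of $i$, and let $\alpha,\alpha'\in(0,\infty)^{\cE}$. The following are equivalent: (i) $r_w(\alpha)=r_w(\alpha')$ for all $w\in\cW_i$; (ii) this holds for all $w\in\cW_i$ of length at most $2K$; (iii) there are numbers $v_k$ such that $\alpha'_{kl}=\alpha_{kl}\exp(v_l-v_k)$ for all edges within $\cC$.
\end{lemma}

\begin{proof}
A walk in $\cW_i$ stays in $\cC$, so (iii) implies (i), and (i) implies (ii). Assume (ii), and write $s(w)$ for the sum of $\log(\alpha'_e/\alpha_e)$ along any walk $w$. For $k\in\cC$ fix shortest walks $w_k$ from $i$ to $k$ and $w_k'$ from $k$ to $i$. Put $v_k=s(w_k)$. The closed walk $w_lw_l'$ gives $s(w_l')=-v_l$, and the closed walk $w_k(k,l)w_l'$ then gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:cycle}(a)}

Let $\mathbf r_i(\alpha)$ be the vector of products in Lemma~\ref{lem:gauge}(ii). By hypothesis $f_i=g_i\circ\mathbf r_i$ for some $g_i$. The map from $\log\alpha$ to $\log\mathbf r_i$ is linear and has a linear right inverse on its range, so $g_i$ is continuous on the range of $\mathbf r_i$. Call a quantity \emph{determined} if it agrees under any two laws in $\mathcal M_f$ with the same law of $\obs$.

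\emph{Step 1: densities are determined pointwise.} Let $o=(a,z,c)$ be a value of $\{A,\bar Z(C\wedge T),C\wedge T\}$, with $z$ continued as a constant after $c$. Let $z$ jump along edges $e_1,\ldots,e_N$ at times $t_1,\ldots,t_N$. Given $\xi$, the density of $o$ with respect to counting measure on the discrete components and Lebesgue measure on the times is
\begin{align}
 p(o,\xi)={}&1\{z(-\delta)=Z(-\delta)\}\,\pi^a_{z(0)}(z,\xi)
 \prod_{l=1}^N\alpha^a_{e_l}(t_l,z,\xi)\ \{\gamma^a_{z(c)}(c,z,\xi)\}^{1\{c<T\}}\notag\\
 &\times\exp\Bigl\{-\int_{-\delta}^c\Bigl(\gamma^a_{z(s)}+\sum_k\alpha^a_{z(s)k}\Bigr)(s,z,\xi)\diff s\Bigr\}.\label{eq:lik}
\end{align}
Fix non-zero times $s_1<\cdots<s_q$ in $(-\delta,T)$. Call $o$ admissible if $c>s_q$ and $z$ has no jump at $0,s_1,\ldots,s_q$. For bounded measurable $\phi_0$ and bounded continuous $\phi_1,\ldots,\phi_q$, put
\[
 \phi(o,\xi)=\phi_0(W)\prod_{l=1}^q\phi_l\{\ell^a_{z(s_l)}(s_l,z,\xi)\},\qquad
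 h_\phi(o)=E\{p(o,\xi)\phi(o,\xi)\}.
\]
On $\{c>s_q\}$, $h_\phi$ is the density of $o$ weighted by the observable variable $\phi_0(W)\prod_l\phi_l\{L(s_l)\}$. It is therefore determined almost everywhere.

Fix the arm, the sequence of states and the censoring status. The admissible times then form an open set. On it, every factor of $p\phi$ is bounded and continuous in probability, by Assumptions 1 and 2. For the exponential factor this follows by dominated convergence in $(s,\xi)$. Hence $h_\phi$ is continuous, and it is determined at every admissible $o$.

\emph{Step 2: inserting closed walks.} Fix an admissible $o$ and walks $w_l\in\cW_{z(s_l)}$. Form $o_\epsilon$ by letting the path traverse $w_l$ within $(s_l,s_l+\epsilon)$ for each $l$. For small $\epsilon$, $o_\epsilon$ is admissible. Its path agrees with $z$ at $0,s_1,\ldots,s_q,c$ and outside a set of measure $q\epsilon$. The inserted jumps add one intensity each to \eqref{eq:lik}, and all other factors converge in probability to their values at $o$. Thus
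\begin{equation}\label{eq:moments}
 \lim_{\epsilon\downarrow0}h_\phi(o_\epsilon)
 =E\Bigl[p(o,\xi)\phi(o,\xi)\prod_{l=1}^q r_{w_l}\{\alpha^a(s_l,z,\xi)\}\Bigr]
\end{equation}
is determined. Concatenating walks multiplies their products, so \eqref{eq:moments} covers every monomial in the vectors $\mathbf r_{z(s_l)}\{\alpha^a(s_l,z,\xi)\}$. These vectors are bounded. By the Weierstrass theorem, their joint distribution with $W$ and the $L(s_l)$ under the finite measure $p(o,\xi)\pr(\mathrm d\xi)$ is determined.

Now apply $g_{z(s_l)}$ and integrate over $o$. This determines the joint law of $o$, $W$ and $\{L(s_l),S(s_l)\}_{l\le q}$ on $\{C>s_q\}$. The times were arbitrary and the paths are right-continuous, so the law of
\[
 \obs^+=\{W,A,C\wedge T,\bar X(C\wedge T)\}
\]
is determined.

\emph{Step 3: weighting.} Let $\pi^*$ and $\gamma^*_t$ be the functions in Assumption 3. The first is $\pr\{A=a\mid W,\bar X(0)\}$, so it is determined. For bounded measurable $\phi_t=\phi\{t,A,W,\bar X(t)\}$,
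\[
 E[\phi_C1\{C<T\}]=\int_0^TE[\phi_t\gamma_t^*1\{C>t\}]\diff t.
\]
Thus $\gamma^*$ is a Radon--Nikodym derivative of two measures given by the law of $\obs^+$. By Fubini's theorem, $\int_0^t\gamma_s^*\diff s$ is determined almost surely on $\{C>t\}$. Conditioning on $(\xi,Z_0,Z_1)$ gives, for $0\le t<T$ and bounded measurable $\phi$,
\[
 E[\phi\{W,\bar X_a(t)\}]
 =E\left[\frac{1\{A=a,C>t\}}{\pi^*}\exp\Bigl(\int_0^t\gamma^*_s\diff s\Bigr)\phi\{W,\bar X(t)\}\right].
\]
The right-hand side is determined, which proves (a). \qed

\subsection{Proof of Theorem \ref{thm:cycle}(b)}

Take $\alpha,\alpha'$ with the same cycle products at $i$ and $f_i(\alpha)\ne f_i(\alpha')$. Let $\cC$ and $v$ be as in Lemma~\ref{lem:gauge}, and fix an edge $e_0=(i,k)$. Choose $0<t_1<t_2<t_3<T$ and continuously differentiable functions $\chi_1,\chi_2,\chi_3$ with values in $[0,1]$, supported in $(t_1,t_2)$, $(t_2,t_3)$ and $(t_3,T)$. Let each equal $1$ on an interval, and call the interval for $\chi_1$ $\mathcal I$.

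Let $\xi=(U,\zeta)$, with $U$ a fair $0$--$1$ variable and $\zeta$ an independent uniform variable on $(0,1)$. Treatment is assigned by a fair coin and has no effect. Under both laws the intensities are
\[
 \alpha_e(t)=\alpha_e\,(\alpha_e'/\alpha_e)^{U\chi_1(t)}+1\{e=e_0\}U^*\chi_3(t),
\]
with $U^*$ specified below, and censoring occurs only in state $i$.

If $z$ stays in $\cC$ on $[t_1,t_2]$, the log-likelihood ratio of $U=1$ to $U=0$ over that interval is
\[
 \sum_s\chi_1(s)\{v_{z(s)}-v_{z(s-)}\}
 -\int_{t_1}^{t_2}\sum_l\alpha_{z(s)l}\bigl\{(\alpha'_{z(s)l}/\alpha_{z(s)l})^{\chi_1(s)}-1\bigr\}\diff s.
\]
Integration by parts turns the first sum into $-\int\chi_1'(s)v_{z(s)}\diff s$. The whole expression therefore equals $\lambda(z)=\int_{t_1}^{t_2}g\{s,z(s)\}\diff s$ for a bounded function $g$. Put $g=0$ outside $\cC$, so that $\lambda$ is defined for all paths, and let
\begin{gather*}
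 \kappa(z)=\Leb\{s<t_1:z(s)=i\}\,\Leb\{s\in\mathcal I:z(s)=i\},\\
 H_t(z)=\kappa(z)\int_0^t\chi_2(s)1\{z(s)=i\}\diff s,\qquad
 \omega_t(z)=\frac{e^{\lambda(z)-H_t(z)}}{1+e^{\lambda(z)-H_t(z)}}\quad(t\ge t_2).
\end{gather*}
The two laws are
\[
\begin{array}{lll}
 \text{Law I:}&\gamma_i(t)=\kappa\chi_2(t)U,&U^*=U;\\[2pt]
 \text{Law II:}&\gamma_i(t)=\kappa\chi_2(t)\omega_t,&U^*=U1\{\zeta\le\omega_{t_3}/\omega_{t_2}\}.
\end{array}
\]

\emph{Both laws lie in $\mathcal M_f$.} Assumption 1 is clear. Assumption 2 holds because $\kappa$, $\lambda$ and $H_t$ are continuous in $z$ and $\zeta$ has no atoms. Under Law II the censoring hazard depends only on the observed path. Under Law I,
\[
 \kappa U=\Leb\{s<t_1:Z(s)=i\}\,\Leb\{s\in\mathcal I:Z(s)=i,\ S(s)=f_i(\alpha')\},
\]
so Assumption 3 holds there too.

\emph{The observed laws agree.} They agree up to $t_2$. Consider a path up to $t\in[t_2,t_3]$. If $H_t=0$, it has had no exposure to censoring under either law. If $H_t>0$, it visits $i$ before $t_1$ and after $t_2$, and so stays in $\cC$ in between. Its uncensored densities $p_0,p_1$ given $U=0,1$ then satisfy $p_1/p_0=e^\lambda$. The density of following the path without being censored is $(p_0+p_1e^{-H_t})/2$ under Law I. Under Law II it is
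\[
 \frac{p_0+p_1}{2}\exp\Bigl(-\int_{t_2}^t\omega_s\diff H_s\Bigr)
 =\frac{p_0+p_1}{2}\,\frac{1+e^{\lambda-H_t}}{1+e^\lambda},
\]
which is the same. The density of censoring at $t$ is $p_1e^{-H_t}\dot H_t/2$ under both laws. Given an uncensored path up to $t_3$ with $H_{t_3}>0$, the probability that $U^*=1$ is $\omega_{t_3}$ under both laws. If $H_{t_3}=0$, then $U^*=U$ under both. The evolution after $t_3$ depends only on $\{Z(t_3),U^*\}$, so the laws of $\obs$ coincide.

\emph{The targets differ.} The uncensored processes can be coupled to agree up to $t_3$. Let $\nu$ be the row vector whose $l$th entry is the probability that $Z_a(t_3)=l$, $U=1$ and Law II has $U^*=0$. Then $\nu_i>0$, because $i$ is accessible and all intensities are positive. Let $P^u(t)$ be the transition matrix from $t_3$ to $t$ when $U^*=u$. The occupation vectors differ by $\nu P^1(t)-\nu P^0(t)$. If this vanished for all $t$, subtracting the two forward equations would give $\chi_3(t)\{\nu P^1(t)\}_i=0$ for all $t$. This contradicts $\nu_i>0$. \qed

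\medskip
Equality of the cycle products was used only to make $\lambda$ continuous in $z$. Without Assumption 2, one may take $\lambda$ to be the exact log-likelihood ratio for any $\alpha,\alpha'$ with $f_i(\alpha)\ne f_i(\alpha')$. This proves the claim in Section 4.2.

\section{The product integral representation}
\label{app:formula}

For $i\in\cT$, let $D_{ik}(t)$ and $\Gamma_i(t)$ be the diagonal matrices with entries $\alpha_{ik}(t,u)$ and $\gamma_i(t,u)$, with $D_{ik}=0$ if $(i,k)\notin\cE$. Let $Q_i(t)$ be the generator of the hidden chain in state $i$, and put
\[
 M_i=Q_i-\sum_kD_{ik}-\Gamma_i,\qquad \Phi_i(s,t)=\prod_{(s,t]}\{I+M_i(r)\diff r\}.
\]
The $(u,v)$ entry of $\Phi_i(s,t)$ is the probability of staying in $i$ uncensored while the hidden chain passes from $u$ to $v$. As the fundamental matrix of a linear differential equation, $\Phi_i$ is invertible. Let $p_i(t)$ be the row vector with entries $\pr\{Z_a(t)=i,U_a(t)=u\}$, and let $r_w(t)\in\mathbb R^m$ have entries $r_w(t,u)=r_w\{\alpha(t,u)\}$. We write $\one$ for the vector of ones.

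\begin{lemma}\label{lem:span}
For each $t$ and $i\in\cT$, the vectors $r_w(t)$ with $w\in\cW_i$ of length at most $2K(m-1)$ span $\mathbb R^m$.
\end{lemma}

\begin{proof}
Fix $u$. By Assumption 5 and Lemma~\ref{lem:gauge}, for each $v\ne u$ there is $w_v\in\cW_i$ of length at most $2K$ with $r_{w_v}(t,u)\ne r_{w_v}(t,v)$. The coordinatewise product of the $m-1$ vectors $r_{w_v}(t)-r_{w_v}(t,v)\one$ is a non-zero multiple of $e_u$. Expanding the product and concatenating walks puts it in the stated span.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:features}]
Fix $i\in\cT$. Let $\nu_u$ be the law of $\{W,\bar Z(0)\}$ restricted to the event $\{Z(0)=i,U(0)=u\}$. For $w\in\cW_i$ of length $|w|$, the event that the path on $[-\epsilon,0)$ follows exactly $w$ has $\nu_u$-measure
\[
 \{p_i(0)_u\,r_w(0-,u)+o(1)\}\,\epsilon^{|w|}/|w|!.
\]
So $\sum_ud_u\nu_u=0$ implies $\sum_ud_u\,p_i(0)_u\,r_w(0-,u)=0$ for all $w$. Lemma~\ref{lem:span} and Assumption 5 then give $d=0$, and the $\nu_u$ are linearly independent. Restricting further to $\{A=a\}$ preserves independence. It multiplies the measures by a common positive density under (T1), and by positive constants under (T2).

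Similarly, given $Z(t_0)=i$, $U(t_0)=u$, $A=a$ and $C>t_0$, the probability of following exactly $w$ on $[t_0,t_0+\epsilon]$ without censoring is $\{r_w(t_0,u)+o(1)\}\epsilon^{|w|}/|w|!$. The $m$ conditional laws of the data on $[t_0,T)$ are therefore linearly independent.

By the Markov property, the infinite population version of \eqref{eq:select} factorizes as $B\,\Phi_i(0,t_0)F$. A finite signed measure that vanishes on a generating algebra is zero, so $B$ has $m$ independent columns and $F$ has $m$ independent rows. The product has rank $m$ and a non-zero first row. It thus has an invertible $m\times m$ submatrix that includes this row. The matrix \eqref{eq:select} differs from the population version by $O_p(n^{-1/2})$ in Hilbert--Schmidt norm, and this also bounds the errors in the singular values of all submatrices. Hence, with probability tending to one, $\hat m=m$ and the rule selects the first invertible submatrix that includes row $1$.
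\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Put $B_i(0)=E\{I_iV_ie_{U(0)}^\top\}$ and $B_i(t)=B_i(0)\Phi_i(0,t)$. Let the $u$th row of $F_i$ be $E\{Y_i^\top\mid Z(t_0)=i,U(t_0)=u,A=a,C>t_0\}$. The Markov property gives $R_i=B_i(t_0)F_i$, so $B_i(t)$ is invertible for every $t$. For $k\in\cT$ it also gives $N_{ik}(t)=B_i(t)D_{ik}(t)\Phi_k(t,t_0)F_k$. Suppressing $t$, we obtain
\begin{equation}\label{eq:factor}
 x_i=B_i\one,\qquad c_i=B_i\Gamma_i\one,\qquad
 \Lambda_{ik}=\begin{cases}B_iD_{ik}B_k^{-1},&k\in\cT,\\ B_iD_{ik}\one,&k\notin\cT.\end{cases}
\end{equation}
Along a closed walk the inner factors cancel, leaving $\Lambda_w=B_i\diag(r_w)B_i^{-1}$. Let $\mathcal R$ have as columns the vectors in Lemma~\ref{lem:span}. For any $g\in\mathbb R^m$ we have $\cK_i(t;B_ig)=B_i\diag(g)\mathcal R$. In particular $\cK_i(t;x_i)=B_i\mathcal R$ has full row rank, and
\begin{equation}\label{eq:lift}
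 \cD_i(t;B_ig)=B_i\diag(g)B_i^{-1}.
\end{equation}
Hence $\Lambda_{ii}=B_i\Gamma_iB_i^{-1}$, which gives the eigenvalues.

The forward equations without censoring are
\begin{equation}\label{eq:forward}
 \dot p_i=p_i(M_i+\Gamma_i)+\sum_{k\in\cT}p_kD_{ki}\quad(i\in\cT),\qquad
 \dot\psi_j=\sum_{k\in\cT}p_kD_{kj}\one\quad(j\notin\cT).
\end{equation}
Put $y_i=p_iB_i^{-1}$ for $i\in\cT$ and $y_j=\psi_j$ otherwise. Since $\dot B_i=B_iM_i$, equations \eqref{eq:factor}--\eqref{eq:forward} give $\dot y=y\Lambda$. Also $\psi_i=p_i\one=y_ix_i$.

It remains to check the initial value. Under (T1), $\mu_i=p_i(0)\Phi_i(0,t_0)F_i=p_i(0)B_i(0)^{-1}R_i$, which gives \eqref{eq:y1}. Under (T2), let $\Pi=\diag(\pi^a_i)$ and $\bar B_i=E[V_i1\{Z(0)=i\}e_{U(0)}^\top]$. Then $B_i(0)=\bar B_i\Pi$ and $\bar x_i=B_i(0)\Pi^{-1}\one$. By \eqref{eq:lift}, $\cD_i(0;\bar x_i)=\bar B_iB_i(0)^{-1}$. The first row of $\bar B_i$ is $p_i(0)$, which gives \eqref{eq:y2}.
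\end{proof}

\section{Convergence rates}
\label{app:rates}

By Lemma~\ref{lem:features} we may treat the features as fixed. We use one standard fact \citep[\S\S2.5, 2.6, 2.14]{vdVW1996}. For a bounded function $\phi$ of $\obs$, the class $\{\phi1\{\sigma\le t\}:t\le t_0\}$ is Donsker, and
\begin{equation}\label{eq:vc}
 E\sup_{t}\bigl|(P_n-P)[\phi1\{\sigma\le t\}]\bigr|\le c_0\|\phi\|_\infty n^{-1/2}
\end{equation}
for a universal constant $c_0$.

\subsection{Proof of Theorem \ref{thm:rootn}}

By \eqref{eq:factor}, $\theta$ is $\beta$-H\"older. The vector $J$ is bounded and $\sigma$ has a bounded density on $[0,t_0]$. Bernstein's inequality and a union bound over the bins give
\[
 \|\hat\theta-\theta\|_\infty=O_p(\epsilon_n),\qquad
 \epsilon_n=h^\beta+\{\log n/(nh)\}^{1/2}.
\]
Since $\beta>1/2$, we have $\epsilon_n^2=o(n^{-1/2})$. Also $\|\hat x-x\|_\infty$ and $|\hat R-R|$ are $O_p(n^{-1/2})$.

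We can write $\Lambda(t)=\Xi\{\theta(t),x(t),R\}$ for a rational map $\Xi$. By Theorem~\ref{thm:formula}, $\Xi$ is smooth near the compact curve traced by its argument. Thus $\|\hat\Lambda-\Lambda\|_\infty=O_p(\epsilon_n)$. With $d_n=|\hat y(0)-y(0)|=o_p(1)$, Gronwall's inequality gives $\|\hat y-y\|_\infty=O_p(\epsilon_n+d_n)$. Let $\Psi(t)=\prod_{(0,t]}\{I+\Lambda(s)\diff s\}$. Differentiating $\hat y\Psi^{-1}$ gives
\[
 \{\hat y(t)-y(t)\}\Psi(t)^{-1}=\hat y(0)-y(0)+\int_0^t\hat y(\hat\Lambda-\Lambda)\Psi^{-1}\diff s.
\]
Replace $\hat y$ by $y$ in the integral and expand $\Xi$ to first order. Uniformly in $t$, the right-hand side becomes
\begin{equation}\label{eq:expand}
 \hat y(0)-y(0)+\int_0^t\{g_1(\hat\theta-\theta)+g_2(\hat x-x)+g_3(\hat R-R)\}\diff s
 +O_p(\epsilon_n^2+\epsilon_nd_n),
\end{equation}
where $g_1(s),g_2(s),g_3(s)$ are deterministic linear maps that are $\beta$-H\"older in $s$.

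Let $g_h$ be constant on each bin and equal to $g_1$ at its left endpoint. Let $t_h$ be the last bin endpoint not exceeding $t$. The histogram preserves integrals over bins, so uniformly in $t$,
\begin{equation}\label{eq:hist}
 \int_0^tg_1(\hat\theta-\theta)\diff s
 =(P_n-P)[g_h(\sigma)J1\{\sigma\le t_h\}]+O_p(h^\beta\epsilon_n).
\end{equation}
By \eqref{eq:vc}, replacing $g_h$ by $g_1$ costs $O_p(h^\beta n^{-1/2})$. Replacing $t_h$ by $t$ then costs $o_p(n^{-1/2})$, by asymptotic equicontinuity.

Under (T1), $\hat y(0)$ is asymptotically linear by the delta method, so $d_n=O_p(n^{-1/2})$. Finally,
\[
 \hat\psi_j-\psi_j=(\hat y_j-y_j)x_j+y_j(\hat x_j-x_j)+O_p(n^{-1}).
\]
Up to a uniform $o_p(n^{-1/2})$ term, $\hat\psi-\psi$ is therefore a fixed bounded linear image of finitely many centred sample means and processes of the form in \eqref{eq:vc}. This gives the linear expansion and, by the continuous mapping theorem, the joint Gaussian limit. \qed

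\subsection{Proof of Theorem \ref{thm:minimax}(a)}

Equations \eqref{eq:vc}--\eqref{eq:hist} give $\|\hat\psi-\psi\|_\infty=O_p(n^{-1/2}+d_n)$, so it suffices to show that $d_n=O_p(\rho_n)$. The kernel $k_0(s)=4-6s$ on $[0,1]$ has integral $1$ and first moment $0$. Since $\dot B_k=B_kM_k$, both $B_k$ and $B_k^{-1}$ have $\beta$-H\"older derivatives. For an edge $(k,l)$ within $\cT$, \eqref{eq:factor} and $D_{kl}(t)=D_{kl}(0)+O(t^\beta)$ therefore give
\[
 \Lambda_{kl}(t)=B_k(0)D_{kl}(t)B_l(0)^{-1}+t\Delta_{kl}+O(t^{1+\beta})
\]
for a constant matrix $\Delta_{kl}$. The estimator \eqref{eq:boundary} has variance $O\{1/(nb)\}$. Its block $\tilde N_{kl}$ thus satisfies
\[
 \tilde N_{kl}\hat R_l^{-1}=B_k(0)\bar D_{kl}B_l(0)^{-1}+O_p\{b^{1+\beta}+(nb)^{-1/2}\},\qquad
 \bar D_{kl}=\int_0^1k_0(s)D_{kl}(bs)\diff s,
\]
and the error term is $O_p(\rho_n)$.

The matrices $\bar D_{kl}$ are diagonal and tend to $D_{kl}(0)$, so for small $b$ their walk products still span $\mathbb R^m$. The derivation of \eqref{eq:lift} used only these two properties. Hence \eqref{eq:y2} remains exact when each $\Lambda_{kl}(0)$ is replaced by $B_k(0)\bar D_{kl}B_l(0)^{-1}$. The right-hand side of \eqref{eq:y2} is locally Lipschitz in its inputs, so $d_n=O_p(\rho_n)$.

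All constants depend only on the features, the H\"older norms, and lower bounds for the singular values of $R_i$ and $\cK_i\{t;x_i(t)\}$. These are controlled uniformly over $\mathcal N_\varrho$ for small $\varrho$. \qed

\section{The lower bound}
\label{app:lower}

We prove Theorem~\ref{thm:minimax}(b). The alternative law $P'$ changes the basis of the hidden levels near time $0$. Let $i,u,v$ be as in the theorem. Put $b=n^{-1/(3+2\beta)}$ and $\epsilon=\kappa b^{1+\beta}=\kappa\rho_n$, with $\kappa>0$ small, and take $n$ so large that $b<\min(\delta,t_0)$.

\emph{Step 1: the alternative.} Let $\Delta=e_u(e_v-e_u)^\top$ and $G_-=I+\epsilon\Delta$. For each arm $a$, regard $\pi_i^a$ as a vector and define
\[
 \pi_i'^a=G_-^{-1}\pi_i^a,\qquad \Pi_a=\diag(\pi_i^a),\qquad \Pi'_a=\diag(\pi_i'^a),\qquad
 G_a=\Pi_a^{-1}G_-\Pi'_a.
\]
Then $G_-\one=G_a\one=\one$ and $G_a=I+O(\epsilon)$. The new treatment probabilities are positive for large $n$ and sum to one over the arms. Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Let $G(t)=I+\chi(-t/b)(G_--I)$ in the run-in, and $G(t)=I+\chi(t/b)(G_a-I)$ after treatment $a$. In state $i$, define new vectors of rates and a new sub-generator by
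\[
 \alpha'_{ik}=G^{-1}\alpha_{ik},\qquad \gamma'_i=G^{-1}\gamma_i,\qquad
 M_i'=G^{-1}M_iG+G^{-1}\dot G.
\]
The off-diagonal entries of $M_i'$ are the new rates of the hidden chain. This is consistent, because $G\one=\one$ implies $M_i'\one=-\sum_k\alpha'_{ik}-\gamma'_i$. Everything else is unchanged.

On each side of $0$ we have $G-I=O(\epsilon)$, $\dot G=O(\epsilon/b)$ and $\ddot G=O(\epsilon/b^2)$. The rates therefore change by $o(1)$ uniformly and by $O(\kappa)$ in $\beta$-H\"older norm. Positive rates stay positive, there is still no censoring in the run-in, and separation is preserved. Hence $P'\in\mathcal N_\varrho$ for small $\kappa$ and large $n$.

\emph{Step 2: the observed laws are close.} Given $W$, the density of a record $o$ is a matrix product. It starts with the initial distribution of $U$ and has a factor $\Phi_k$ for each sojourn, $D_{kl}$ for each transition, and the diagonal matrix of treatment probabilities at time $0$. It ends with $\gamma_k$ if the record is censored and with $\one$ otherwise. Under $P'$, for $s,t$ on the same side of $0$,
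\[
 \Phi'_i(s,t)=G(s)^{-1}\Phi_i(s,t)G(t),\qquad \Pi'_a=G_-^{-1}\Pi_aG_a,\qquad
 G\gamma'_i=\gamma_i,\qquad G\one=\one.
\]
Also $G(-\delta)=I$. After cancellation, the density under $P'$ is the product for $P$ with $D_{ik}$ replaced by $GD'_{ik}$ and $D_{ki}$ by $D_{ki}G^{-1}$. Each replacement changes a factor by $O(\epsilon)$, and only for a transition in $[-b,b]$. For a record with $N$ transitions and a constant $c_1$, it follows that
\[
 |p'(o)-p(o)|\le\epsilon c_1^{N+1}1\{\text{some transition lies in }[-b,b]\},\qquad
 p(o)\ge c_1^{-N-1}.
\]
The second bound holds because the transition intensities, the censoring hazards after time $0$ and the treatment probabilities are bounded away from zero. The records with $N$ transitions, at least one of them in $[-b,b]$, have reference measure at most $bc_2^N/(N-1)!$ for a constant $c_2$. Summing over $N$ gives
\[
 \chi^2(P',P)\le c_3\epsilon^2b=c_3\kappa^2/n
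\]
for the observed laws. The divergence for $n$ observations is at most $\exp(c_3\kappa^2)-1$. For small $\kappa$, their total variation distance is at most $1/2$.

\emph{Step 3: the targets are separated.} Replace the block $p_i'$ of the counterfactual distribution under $P'$ by $p_i'G^{-1}$. On each side of $0$, the resulting vector solves \eqref{eq:forward} with $\Gamma_i$, $D_{ik}$ and $D_{ki}$ replaced by $G\Gamma_i'G^{-1}$, $GD'_{ik}$ and $D_{ki}G^{-1}$. These changes are $O(\epsilon)$ on $[-b,b]$ and zero elsewhere. At time $0$ the block is multiplied on the right by $G_-G_a^{-1}$. Therefore
\[
 \psi_{aj}(t_0;P')-\psi_{aj}(t_0;P)=p_i(0)(G_-G_a^{-1}-I)\eta_i+O(\epsilon b).
\]
Expanding $G_-G_a^{-1}=G_-\Pi_a'^{-1}G_-^{-1}\Pi_a$ gives
\[
 G_-G_a^{-1}-I=\epsilon\{\Delta+\Pi_a^{-1}\diag(\Delta\pi_i^a)-\Pi_a^{-1}\Delta\Pi_a\}+O(\epsilon^2).
\]
Only row $u$ of the matrix in braces is non-zero, and the difference of the targets equals
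\[
 \epsilon\,p_i(0)_u\,\{\eta_i(v)-\eta_i(u)\}\Bigl\{1-\frac{\pi_i^a(v)}{\pi_i^a(u)}\Bigr\}+o(\epsilon).
\]
The coefficient of $\epsilon$ is non-zero, so the targets differ by at least $2c\rho_n$ for some $c>0$ and all large $n$. No estimate can be closer than $c\rho_n$ to both. By Step 2, the probabilities of an error of at least $c\rho_n$ under $P$ and under $P'$ sum to at least $1/2$, and one of them is at least $1/4$. \qed

\end{document}
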